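# Deep Convolutional Pursuits Analyzed via Local Energy: Near-Optimal Noise Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-layer convolutional sparse coding (ML-CSC) model interprets the forward pass of a convolutional neural network as a pursuit of nested sparse representations. The known local guarantees for this pursuit, and for the layered basis pursuit, multiply the error at every layer by at least the square root of the number of non-zeros in a patch. We remove this factor. With lower thresholds, both algorithms have a gain per layer that tends to one as $s\mu\to0$, where $s$ is the number of non-zeros per stripe and $\mu$ is the mutual coherence. We then ask how stable any pursuit can be. Throughout the uniqueness range $(2s-1)\mu<1$, we construct a convex pursuit that needs no knowledge of the noise level and has a gain of $(1-(2s-1)\mu)^{-1/2}$ per layer, both globally and locally. No estimator can guarantee a gain below $(1-(2s-3)\mu)^{-1/2}$. The growth of the error with depth is thus determined up to one non-zero per stripe.

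## 1. Introduction

A convolutional neural network (CNN) alternates between convolutions and a pointwise non-linearity. Papyan, Romano and Elad (2016) gave this computation a generative meaning. In their ML-CSC model, a signal is a sparse combination of convolutional atoms, its coefficient vector is again such a combination, and so on for $K$ layers. The forward pass is a layered thresholding pursuit for this model. Their main theorem states that it recovers the representations stably under local assumptions on the sparsity and the noise. A companion theorem treats the layered basis pursuit (BP).

Both guarantees deteriorate quickly with depth. If a patch of the $i$-th representation holds $p_i$ non-zeros, that layer multiplies the error bound by more than $2\sqrt{p_i}$ in the forward pass, and by $7.5\sqrt{p_i}$ in the layered BP. This happens even for orthogonal dictionaries. The same paper suggests that a direct local $\ell_2$ analysis might do better, and asks whether exponential growth is inherent.

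Later works changed the assumptions or the problem. Murray and Tanner (2018) allow denser representations by randomizing signs, but their error recursion retains $\sqrt{p_i}$. Sulam et al. (2018) recover the deepest representation first. This requires the product of the dictionaries to be incoherent, and their local bound grows geometrically towards the shallow layers. Romano et al. (2018) apply the layered guarantees to classification, and Aberdam et al. (2019) study a joint pursuit for fully connected models. Better *global* estimates are known for solutions of the non-convex deep coding problem (Sulam et al., 2018; Li et al., 2024), but we know of no tractable pursuit that attains them. For a single ReLU layer and binary codes, sharp support recovery criteria are given by Ivanitskiy et al. (2026).

In this work we keep the original model, and assume only coherence bounds on the individual dictionaries. Table 1 lists the factor by which one layer multiplies the local error bound.

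| Pursuit | Condition | Gain per layer |
|---|---|---|
| Forward pass (Papyan et al., 2016) | Equation (1) | more than $2\sqrt{p_i}$ |
| Forward pass (Theorem 3) | no condition on the coefficients | $1+4\theta^{1/3}$ |
| Layered BP (Papyan et al., 2016) | $s_i<\frac13(1+1/\mu_i)$ | $7.5\sqrt{p_i}$ |
| Layered BP (Theorem 4) | $s_i<\frac12(1+1/\mu_i)$ | $1+6\theta^{1/3}/(1-\delta_i)$ |
| **Layered moment pursuit (Theorem 9)** | $s_i<\frac12(1+1/\mu_i)$ | $(1-\delta_i)^{-1/2}$ |
| Any estimator, worst case (Theorem 10) | $2\le s_i<\frac12(1+1/\mu_i)$ | at least $(1-\delta_i+2\mu_i)^{-1/2}$ |

*Table 1: Here $\delta_i=(2s_i-1)\mu_i$. Rows involving $\theta$ assume equal filter lengths and $s_i\mu_i\le\theta\le1$. Both forward pass bounds also contain an additive interference term.*

Section 2 recalls the model, and Section 3 introduces our measure of local energy. Section 4 improves the guarantees of the two existing pursuits. Section 5 presents the new pursuit, and Section 6 shows that it is nearly optimal. The proofs appear in the appendices.

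## 2. Background

### 2.1 The ML-CSC Model

All vectors live on $N$ cyclically ordered positions, with a number of channels that depends on the layer. An *interval* $I$ is a set of $|I|$ consecutive positions. We write $V_I$ for the vector $V$ with all entries outside $I$ set to zero.

The dictionary $D_i$ has unit norm atoms of spatial length $n_{i-1}=r_i+1$. An atom at position $q$ is supported on the positions $q,\dots,q+r_i$, and we assume $N\ge 2r_i+1$. The number $\mu_i\in(0,1]$ is any upper bound on the absolute inner product of two distinct atoms. Fully connected layers correspond to $N=1$ and $r_i=0$.

In layer $i$, a *stripe* is an interval of length $2r_i+1$, and a *patch* is an interval of length $n_i$. We denote by $\|V\|^{s}_{0,\infty}$ the largest number of non-zeros in a stripe, and by $\|V\|^{p}_{2,\infty}$ the largest $\ell_2$ norm of a patch. A signal $X=\Gamma_0$ *obeys the model* if

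$$\Gamma_{i-1}=D_i\Gamma_i,\qquad \|\Gamma_i\|^s_{0,\infty}\le s_i,\qquad 1\le i\le K,$$

for positive integers $s_i$. We observe $Y=X+E$.

Let $T_i$ be the support of $\Gamma_i$, and let $|\Gamma_i^{\min}|$ and $|\Gamma_i^{\max}|$ be its smallest and largest non-zero magnitudes. Define

$$\delta_i=(2s_i-1)\mu_i .$$

The uniqueness condition of the model, $s_i<\frac12(1+1/\mu_i)$, is the same as $\delta_i<1$.

When discussing a single layer we drop the index $i$. For atoms $j,k$ we write $j\sim k$ if their positions are within cyclic distance $r$, which includes $j=k$. The atoms $k\sim j$ fill one stripe, and all other atoms are orthogonal to atom $j$. This observation underlies the local theory of Papyan, Sulam and Elad (2017).

### 2.2 The Layered Pursuits and Their Guarantees

Let $\mathcal S_\beta(z)=\operatorname{sign}(z)(|z|-\beta)_+$ and $\mathcal S^+_\beta(z)=\mathrm{ReLU}(z-\beta)$. Starting from $\hat\Gamma_0=Y$, the forward pass computes $\hat\Gamma_i=\mathcal S_{\beta_i}(D_i^T\hat\Gamma_{i-1})$, with $\mathcal S^+$ in the nonnegative model. Theorem 10 of Papyan et al. (2016) assumes $\|E\|^p_{2,\infty}\le\bar\epsilon_0$ and

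$$|\Gamma_i^{\min}|>\delta_i|\Gamma_i^{\max}|+2\bar\epsilon_{i-1}. \tag{1}$$

For suitable thresholds $\beta_i>s_i\mu_i|\Gamma_i^{\max}|+\bar\epsilon_{i-1}$, it yields the exact supports and $\|\hat\Gamma_i-\Gamma_i\|^p_{2,\infty}\le\bar\epsilon_i$, where

$$\bar\epsilon_i=\sqrt{p_i}\,\big(\bar\epsilon_{i-1}+(s_i-1)\mu_i|\Gamma_i^{\max}|+\beta_i\big)>\sqrt{p_i}\,\big(2\bar\epsilon_{i-1}+\delta_i|\Gamma_i^{\max}|\big). \tag{2}$$

The layered BP computes instead

$$\hat\Gamma_i\in\arg\min_x\ \tfrac12\|\hat\Gamma_{i-1}-D_ix\|_2^2+\xi_i\|x\|_1. \tag{3}$$

For $s_i<\frac13(1+1/\mu_i)$, their Theorem 12 bounds its patch error by $\bar\epsilon_0\prod_{j\le i}7.5\sqrt{p_j}$, with supports contained in the true ones.

## 3. From Patches to Windows: A Local Measure of Energy

A patch in one layer depends on a longer interval in the previous one. Covering that interval by patches loses a constant factor, and these losses multiply. We therefore control intervals of all lengths at once, in the manner of the burstiness constraints of Cruz (1991).

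**Definition 1.** For $L\ge1$, the window norm of $V$ is

$$\|V\|_{[L]}=\max_{I}\frac{\|V_I\|_2}{\sqrt{1+|I|/L}},$$

where $I$ ranges over all intervals.

If $n\le L$, an interval $I$ is covered by at most $1+|I|/n\le (L/n)(1+|I|/L)$ intervals of length $n$. Hence, for patches of length $n\le L$,

$$\tfrac1{\sqrt2}\|V\|^p_{2,\infty}\le\|V\|_{[L]}\le\sqrt{L/n}\;\|V\|^p_{2,\infty}. \tag{4}$$

These constants do not depend on $N$, and we pay them once for the whole network. The same covering shows that, for $L\ge2r_i+1$, the indicator of the support satisfies

$$\|\mathbf 1_{T_i}\|_{[L]}\le\sqrt{\ell_is_i},\qquad\text{where }\ \ell_i=\frac{L}{2r_i+1}. \tag{5}$$

Erasing all correlations between the atoms and a noise of level $\epsilon$ requires a threshold of order $\epsilon$. How large must the threshold be if we only wish to keep their energy from growing? The next lemma, proven in Appendix A, shows that order $\sqrt\mu\,\epsilon$ suffices, however redundant the dictionary is.

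**Lemma 2 (A low threshold controls the noise).** *Let $L\ge3r+1$ and $\|E\|_{[L]}\le\epsilon$, with $\epsilon>0$. Set $\tau=\sqrt{2\mu}\,\epsilon$ and $F=\mathcal S_\tau(D^TE)$. Then*

1. *$\mu\sum_{k\sim j}|F_k|<\tau/2$ for every atom $j$; and*
2. *$\|F\|_{[L]}\le\sqrt{1+r/L}\;\epsilon$.*

## 4. Theoretical Study of the Layered Pursuits

### 4.1 Stability of the Forward Pass

Lemma 2 suggests lowering the biases of the network. Some small false activations then survive, but the true ones are shrunk far less. The resulting guarantee is proven in Appendix B.

**Theorem 3 (Stability of the forward pass with low thresholds).** *Let $X$ obey the model, and run the forward pass on $Y=X+E$. Assume that*

*a) $L\ge3\max_i r_i+1$ and $\|E\|_{[L]}\le\epsilon_0$, with $\epsilon_0>0$; and*

*b) $\beta_i=s_i\mu_i|\Gamma_i^{\max}|+\sqrt{2\mu_i}\,\epsilon_{i-1}$, where*

$$\epsilon_i=\Big(\sqrt{1+r_i/L}+\sqrt{8\ell_is_i\mu_i}\Big)\epsilon_{i-1}+2\sqrt{\ell_is_i}\;s_i\mu_i|\Gamma_i^{\max}|.$$

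*Then, for every $1\le i\le K$,*

1. *$\|\hat\Gamma_i-\Gamma_i\|_{[L]}\le\epsilon_i$; and*
2. *if $|\Gamma_i^{\min}|>\delta_i|\Gamma_i^{\max}|+2\sqrt2\,\epsilon_{i-1}$, then $T_i$ is exactly the set of entries of $\hat\Gamma_i$ with magnitude above $\sqrt2(1-\sqrt{\mu_i})\epsilon_{i-1}$.*

*If all $\Gamma_i\ge0$, the same holds for the ReLU network obtained with $\mathcal S^+$.*

To compare this with (2), suppose $r_i=r$ and $s_i\mu_i\le\theta\le1$, and take $L=\frac32(2r+1)\theta^{-1/3}$. The gain is then at most $1+(\frac16+\sqrt{12})\theta^{1/3}$, so

$$\epsilon_i\le(1+4\theta^{1/3})^i\epsilon_0+\sqrt6\,\theta^{5/6}\sum_{j\le i}(1+4\theta^{1/3})^{i-j}\sqrt{s_j}\,|\Gamma_j^{\max}|. \tag{6}$$

The error bound no longer involves $|\Gamma_i^{\min}|$. Identifying a support still requires a condition like (1), but only at the layer of interest.

The admissible depth changes accordingly. Consider noiseless signals with fixed sparsity and fixed extreme magnitudes, and let the common coherence $\mu$ tend to zero. By (2), condition (1) fails after $O(\log(1/\mu))$ layers. By (6), Theorem 3 identifies every support up to a depth of order $\mu^{-1/3}$.

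Converting (6) to patch norms costs a single factor of at most $\sqrt6\,\theta^{-1/6}$. For a very shallow network, the older bound may therefore be the smaller one.

### 4.2 Stability of the Layered BP

The additive term in Theorem 3 comes from interference between atoms, which the layered BP removes. For one layer and globally bounded noise, $\ell_1$ minimization is known to be stable whenever $\delta<1$ (Cai et al., 2010; see Wang et al., 2018, for coherence guarantees in the Lagrangian form). Can a local, multi-layer guarantee cover this whole range? Appendix C shows that it can.

**Theorem 4 (Stability of the layered BP in the uniqueness range).** *Let $X$ obey the model, and run the layered BP on $Y=X+E$, choosing any minimizer in (3). Assume that*

*a) $L\ge3\max_i r_i+1$ and $\|E\|_{[L]}\le\epsilon_0$, with $\epsilon_0>0$;*

*b) $\delta_i<1$ for all $i$; and*

*c) $\xi_i=\dfrac{3(1+\mu_i)}{2(1-\delta_i)}\sqrt{2\mu_i}\,\epsilon_{i-1}$, where*

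$$\epsilon_i=\Big(\sqrt{1+r_i/L}+\frac{\sqrt{18\ell_is_i\mu_i}}{1-\delta_i}\Big)\epsilon_{i-1}.$$

*Then $\|\hat\Gamma_i-\Gamma_i\|_{[L]}\le\epsilon_i$ for every $1\le i\le K$.*

With the window length used in (6), the gain is at most $1+6\theta^{1/3}/(1-\delta_i)$.

### 4.3 The Price of Exact Supports

Unlike the earlier theorems, ours allow small false activations. Could a better analysis have removed the square root without this concession? The example of Appendix D shows that it could not.

**Proposition 5 (Exact supports force a square root per layer).** *For every even $s$ and every $K$, there are orthogonal dictionaries, model signals of arbitrarily large amplitude with $s_i=s$, and a noise $E\neq0$ with the following property. Whenever the thresholds of the forward pass, or the parameters of the layered BP, produce the exact support in every layer,*

$$\|\hat\Gamma_i-\Gamma_i\|_2\ge(s/5)^{i/2}\|E\|_2,\qquad 1\le i\le K.$$

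## 5. Layered Moment Pursuit – How Stable Can a Pursuit Be?

### 5.1 From Sparse Vectors to Their Moments

The difference of two admissible representations has at most $2s$ non-zeros per stripe. By Gershgorin's theorem, $D$ preserves at least a fraction $\sqrt{1-\delta}$ of its norm. The extension theorem of Kirszbraun (1934) then provides a decoder with global gain $(1-\delta)^{-1/2}$; see Cohen et al. (2020) for such uses of Lipschitz extension. This decoder has no locality guarantee, and its standard construction optimizes over probability distributions on all sparse vectors.

We replace these distributions by a small system of moments. Splitting a pair of variables according to its support is a known device in optimization with indicator variables (Frangioni et al., 2020; Han et al., 2020), and the third constraint below is in the spirit of Sherali and Adams (1990). The plan of making an identifiability proof valid for relaxed moments comes from the sum-of-squares literature (Raghavendra et al., 2018). Our contribution is that these constraints preserve the constant $\delta$ exactly, in a form that can be localized.

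Below, $M[0,j,k]$ and $M[0,j]$ denote principal submatrices.

**Definition 6.** The set $\mathcal K$ consists of the tuples $\omega=(x,\Sigma,z,B)$ that satisfy the following.

1. The matrix $M=\begin{pmatrix}1&x^T\\x&\Sigma\end{pmatrix}$, indexed by $0$ and the atoms, is positive semidefinite.
2. For every unordered pair of distinct atoms $j\sim k$,
$$M[0,j,k]=\sum_{S\subseteq\{j,k\}}B^S_{jk},$$
where $B^S_{jk}\succeq0$ and its rows and columns outside $\{0\}\cup S$ vanish.
3. Set $A_{jk}=\big(B_{jk}^{\{k\}}+B_{jk}^{\{j,k\}}\big)[0,j]$ for $k\ne j$, and $A_{jj}=\begin{pmatrix}z_j&x_j\\x_j&\Sigma_{jj}\end{pmatrix}$. For every $j$,
$$A_{jj}\succeq0\qquad\text{and}\qquad\sum_{k\sim j}A_{jk}\preceq s\,M[0,j].$$

This is a convex set, described by linear matrix inequalities of polynomial total size.

Every $\Gamma$ with support $T$ and $\|\Gamma\|^s_{0,\infty}\le s$ gives a point $\omega_\Gamma\in\mathcal K$. Take $x=\Gamma$, $\Sigma=\Gamma\Gamma^T$ and $z=\mathbf 1_T$, and put all of $M[0,j,k]$ in the block $S=T\cap\{j,k\}$. Then $A_{jk}=\mathbf 1_T(k)M[0,j]$ for all $k\sim j$, so the third constraint holds.

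To localize the analysis we use exponential weights, following Combes and Thomas (1973). For a center $c$, let $W_c$ multiply all channels at position $p$ by $e^{-\operatorname{dist}(p,c)/L}$, in whichever layer it acts. Given $\delta<1$, we call $(W,\kappa)$ an *admissible pair* in either of two cases:

- the global case, $W=\mathrm{Id}$ and $\kappa=\sqrt{1-\delta}$;
- the local case, $W=W_c$ and $\kappa=\sqrt{1-\delta}-2r/L$, with $L\ge4r/\sqrt{1-\delta}$.

In both cases $\kappa>0$. The next lemma, proven in Appendix E, says that the covariances allowed by $\mathcal K$ behave like those of sparse vectors.

**Lemma 7 (Near isometry for relaxed covariances).** *Let $\delta<1$ and $\omega\in\mathcal K$, and let $u$ be a zero-mean random vector with covariance $C=\Sigma-xx^T$. Then*

1. *$\big|\mathbb E\|DVu\|_2^2-\mathbb E\|Vu\|_2^2\big|\le\delta\,\mathbb E\|Vu\|_2^2$ for every diagonal matrix $V$; and*
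2. *$\mathbb E\|WDu\|_2^2\ge\kappa^2\,\mathbb E\|Wu\|_2^2$ for every admissible pair.*

### 5.2 Stability of the Layered Moment Pursuit

For an input $y$ and an admissible pair, the *moment pursuit* is the problem

$$\inf_{\omega\in\mathcal K}\ J(\omega),\qquad J(\omega)=\|W(y-Dx)\|_2^2+\operatorname{tr}\big(H(\Sigma-xx^T)\big), \tag{7}$$

where $H=D^TW^2D-\kappa^2W^2$. Expanding the square gives

$$J(\omega)=\|Wy\|_2^2-2\langle W^2y,Dx\rangle+\operatorname{tr}(H\Sigma)+\kappa^2\|Wx\|_2^2. \tag{8}$$

The objective is therefore convex, and (7) can be written as a semidefinite program of polynomial size. Appendix F establishes its stability.

**Lemma 8 (Stable recovery of the moment pursuit).** *Along every minimizing sequence of (7), the component $x$ converges to the same vector $\hat x$, which we call the output. For every $\Gamma$ with $\|\Gamma\|^s_{0,\infty}\le s$,*

$$\|W(\hat x-\Gamma)\|_2\le\kappa^{-1}\|W(y-D\Gamma)\|_2 .$$

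*Moreover, a feasible point whose value is within $\eta$ of the infimum satisfies $\|W(x-\hat x)\|_2\le\sqrt\eta/\kappa$.*

We cascade this step and then average overlapping estimates, as is customary in patch-based processing.

> **Algorithm 1: The layered moment pursuit.**
>
> **Input:** $Y$, the triples $(D_i,s_i,\mu_i)$, and a positive integer $L$.
>
> **Output:** Estimates $\hat\Gamma_1,\dots,\hat\Gamma_K$.
>
> **Process:**
> 1. For every center $c$, set $x_0^c=Y$. For $i=1,\dots,K$, let $x_i^c$ be the output of (7) for layer $i$, with $y=x^c_{i-1}$ and the local pair centered at $c$.
> 2. At every position $p$, set $\hat\Gamma_i(p)=\frac1{2L+1}\sum_{t=-L}^{L}x_i^{p+t}(p)$.
>
> The *global variant* runs a single cascade with the global pairs and does no averaging.

Our main result follows, and its proof is given in Appendix G.

**Theorem 9 (Stability of the layered moment pursuit).** *Let $X$ obey the model, and let $Y=X+E$ for an arbitrary $E$. Assume that*

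*a) $\delta_i<1$ for all $i$; and*

*b) $L$ is a positive integer with $L\ge4\sum_{i=1}^Kr_i/\sqrt{1-\delta_i}$.*

*Write $\Lambda_i=\prod_{j\le i}(1-\delta_j)^{-1/2}$. Then, for every $1\le i\le K$,*

1. *Algorithm 1 satisfies $\|\hat\Gamma_i-\Gamma_i\|_{[L]}\le10\,\Lambda_i\|E\|_{[L]}$;*
2. *in patch norms, with any patch length $n_K\le L$ in the last layer,*
$$\|\hat\Gamma_i-\Gamma_i\|^p_{2,\infty}\le15\sqrt{L/n_0}\;\Lambda_i\,\|E\|^p_{2,\infty};$$
3. *the global variant satisfies $\|\hat\Gamma_i-\Gamma_i\|_2\le\Lambda_i\|E\|_2$.*

The algorithm uses neither the noise level nor the magnitudes of the coefficients, and it is exact when $E=0$.

Under the earlier assumption $s_i<\frac13(1+1/\mu_i)$, we have $\delta_i<\frac23$. The gain per layer is then below $\sqrt3$, in place of $7.5\sqrt{p_i}$, and $L$ may be taken as seven times the receptive field $1+\sum_ir_i$.

The product $\Lambda_i$ already appears in the global estimates for the non-convex deep coding problem (Sulam et al., 2018; Li et al., 2024). Theorem 9 attains it by convex programming, and extends it to noise that is only locally bounded.

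## 6. A Closer Look at the Bounds

### 6.1 The Growth with Depth Is Inherent

Algorithm 1 treats one layer at a time. An estimator that exploits all the sparsity constraints together might be expected to do much better. Appendix H rules this out in the worst case, for inputs with several channels and, in particular, for fully connected models.

**Theorem 10 (A lower bound for every estimator).** *Fix $N$, the filter lengths, integers $s_i\ge2$, and numbers $\mu_i>0$ with $\delta_i<1$. There are convolutional dictionaries with coherences at most $\mu_i$, two signals $X^\pm$ obeying the model, and an observation $Y=X^++E^+=X^-+E^-$ with $E^\pm\ne0$, such that for every $i$ and every vector $\hat\Gamma_i$,*

$$\max_\pm\frac{\|\hat\Gamma_i-\Gamma_i^\pm\|}{\|E^\pm\|}\ \ge\ \prod_{j\le i}\big(1-(2s_j-3)\mu_j\big)^{-1/2}.$$

*This holds for each of the norms $\|\cdot\|_2$, $\|\cdot\|_{[L]}$ and $\|\cdot\|^p_{2,\infty}$.*

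The right-hand side is exactly $\Lambda_i$ with every $s_j$ replaced by $s_j-1$.

### 6.2 On the Role of the Receptive Field

The factor $\sqrt{L/n_0}$ in Theorem 9 cannot be dropped either. Take $n_0=1$, $m=1+\sum_ir_i$ channels and $N\ge 2m$. Let each $D_i$ shift every channel by between $0$ and $r_i$ positions, so that channel $k\in\{0,\dots,m-1\}$ is shifted by $k$ in total. These dictionaries are orthogonal, so we may take $s_i=m$, arbitrarily small $\mu_i$, and $L=4m$.

Let $\Gamma_K^\pm$ equal $\pm(1,\dots,1)$ at one position and vanish elsewhere. Both signals have patch norm $1$, so $Y=0$ is an observation of either with noise level $1$. Every estimate of $\Gamma_K$ has a patch error of at least $\sqrt m=\frac12\sqrt{L/n_0}$ for one of them.

## 7. Conclusion

The square root of the sparsity in the known ML-CSC guarantees is the cost of suppressing every false activation by shrinkage. With lower thresholds, both the forward pass and the layered BP avoid it. The amplification inherent to the model is $(1-(2s-1)\mu)^{-1/2}$ per layer, up to one non-zero per stripe, and a convex pursuit attains this rate locally.

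Three questions remain open:

1. The moment pursuit is far more expensive than a CNN. Can an unfolded thresholding network reach the same gain?
2. Is the exponent $1/3$ in (6) optimal for the forward pass?
3. What is the exact rate between the upper bound of Theorem 9 and the lower bound of Theorem 10?

## Appendix A. A Low Threshold Controls the Noise (Proof of Lemma 2)

For an interval $I$, let $I^+$ be its extension by $r$ positions to the right, so that $DF_I$ is supported on $I^+$. Since $F_k(D^TE)_k=F_k^2+\tau|F_k|$ for every $k$,

$$\|F_I\|_2^2+\tau\|F_I\|_1=\langle E_{I^+},DF_I\rangle. \tag{9}$$

First let $I$ be a stripe, and put $a=\|F_I\|_2$ and $b=\|F_I\|_1$. As $|I^+|\le3r+1\le L$, we have $\|E_{I^+}\|_2^2\le2\epsilon^2$. Also $\|DF_I\|_2^2\le a^2+\mu b^2$. Squaring (9) and applying the Cauchy–Schwarz inequality gives

$$(a^2+\tau b)^2\le2\epsilon^2a^2+\tau^2b^2 .$$

If $a>0$, this reduces to $a^2+2\tau b\le2\epsilon^2$, whence $\mu b<\mu\epsilon^2/\tau=\tau/2$. If $a=0$, then $b=0$. This proves the first claim.

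Now let $I$ be arbitrary. By the first claim,

$$\|DF_I\|_2^2\le\|F_I\|_2^2+\mu\sum_{j}|(F_I)_j|\sum_{k\sim j}|F_k|\le\|F_I\|_2^2+\tfrac\tau2\|F_I\|_1 .$$

Twice the right-hand side of (9) is at most $\|E_{I^+}\|_2^2+\|DF_I\|_2^2$. Combining these two facts,

$$\|F_I\|_2^2\le\|E_{I^+}\|_2^2\le\Big(1+\frac{|I|+r}{L}\Big)\epsilon^2\le\Big(1+\frac rL\Big)\Big(1+\frac{|I|}L\Big)\epsilon^2 .$$

This is the second claim. ∎

## Appendix B. Stability of the Forward Pass (Proof of Theorem 3)

We argue by induction on the layer. Its input is $D\Gamma+E$, where $E$ now denotes the previous error and $\|E\|_{[L]}\le\epsilon=\epsilon_{i-1}$. Let $\tau$ and $F$ be as in Lemma 2. Put $a=D^TE$, $G=D^TD-\mathrm{Id}$ and $\eta=s\mu|\Gamma^{\max}|$, so that $\beta=\eta+\tau$.

The vector being thresholded is $\Gamma+G\Gamma+a$, and

$$|(G\Gamma)_j|\le(s-\mathbf 1_T(j))\,\mu|\Gamma^{\max}|\le\eta,\qquad |a_j|\le|F_j|+\tau .$$

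For $j\notin T$, we get $|\hat\Gamma_j|\le(\eta+|a_j|-\beta)_+=|F_j|$. For $j\in T$, we get $|\hat\Gamma_j-\Gamma_j|\le\beta+\eta+|a_j|\le|F_j|+2\beta$. Both estimates also hold for $\mathcal S^+_\beta$ when $\Gamma\ge0$, because the ReLU is non-expansive and fixes $\Gamma_j$. Thus, entrywise,

$$|\hat\Gamma-\Gamma|\le|F|+2\beta\,\mathbf 1_T .$$

Lemma 2 and (5) give $\|\hat\Gamma-\Gamma\|_{[L]}\le\sqrt{1+r/L}\,\epsilon+2\beta\sqrt{\ell s}=\epsilon_i$.

For the second claim, $r+1\le L$ implies $|a_j|\le\sqrt2\epsilon$. Outside $T$, it follows that $|\hat\Gamma_j|\le|F_j|\le\sqrt2\epsilon-\tau$. On $T$,

$$|\hat\Gamma_j|\ge|\Gamma^{\min}|-(s-1)\mu|\Gamma^{\max}|-\sqrt2\epsilon-\beta=|\Gamma^{\min}|-\delta|\Gamma^{\max}|-\sqrt2\epsilon-\tau .$$

By assumption, this exceeds $\sqrt2\epsilon-\tau=\sqrt2(1-\sqrt\mu)\epsilon$. ∎

## Appendix C. Stability of the Layered BP (Proof of Theorem 4)

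We keep the induction and the notation of Appendix B. As in coherence analyses of iterative thresholding (e.g., Chen et al., 2018), the parameter $\xi$ is chosen to absorb the interference caused by the current error. Let $\alpha=3\tau/(1-\delta)$. Substitution shows that

$$\xi=\tfrac32\tau+s\mu\alpha,\qquad\alpha=\xi+\tfrac32\tau+(s-1)\mu\alpha. \tag{10}$$

By the optimality conditions, the minimizers of (3) are exactly the fixed points of the continuous map

$$\Phi(x)=\mathcal S_\xi\big(x+D^T(D\Gamma+E-Dx)\big)=\mathcal S_\xi\big(\Gamma+a-G(x-\Gamma)\big).$$

Consider the compact box and the open set

$$\mathcal B=\{x:\ |x-\Gamma|\le|F|+\alpha\mathbf 1_T\},$$

$$\mathcal U=\big\{x:\ |(G(x-\Gamma))_j|<\tfrac\tau2+(s-\mathbf 1_T(j))\mu\alpha\ \text{ for all }j\big\}.$$

The first claim of Lemma 2 gives $\mathcal B\subseteq\mathcal U$. For $x\in\mathcal U$, Equation (10) gives

$$|\Phi(x)_j|\le\big(|a_j|+\tfrac\tau2+s\mu\alpha-\xi\big)_+=|F_j|\qquad(j\notin T),$$

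$$|\Phi(x)_j-\Gamma_j|\le\xi+|a_j|+\tfrac\tau2+(s-1)\mu\alpha\le|F_j|+\alpha\qquad(j\in T).$$

Hence $\Phi(\mathcal U)\subseteq\mathcal B$. In particular, $\Phi$ maps $\mathcal B$ into itself, and Brouwer's fixed point theorem yields a minimizer in $\mathcal B$.

Let $\mathcal M$ be the set of all minimizers, which is convex and so connected. The set $\mathcal M\cap\mathcal B=\mathcal M\cap\mathcal U$ is non-empty, closed and relatively open in $\mathcal M$. Therefore $\mathcal M\subseteq\mathcal B$. By Lemma 2 and (5), every minimizer satisfies

$$\|\hat\Gamma-\Gamma\|_{[L]}\le\sqrt{1+r/L}\,\epsilon+\alpha\sqrt{\ell s}=\epsilon_i .\qquad∎$$

## Appendix D. The Price of Exact Supports (Proof of Proposition 5)

Work in $\mathbb R^{s+1}$ with $N=1$. Let $e$ be the last basis vector, and let $T$ be the set of the first $s$ coordinates. Using blocks of length $s/2$, define

$$g=(1,\dots,1,3,\dots,3,0),\qquad v=\tfrac{1}{\sqrt{5s}}(3,\dots,3,-1,\dots,-1,0).$$

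Then $\|v\|_2=1$, $v\perp g$, $\mathbf 1_T\in\operatorname{span}\{g,v\}$ and $\langle v,\mathbf 1_T\rangle=\sqrt{s/5}$.

Let every $D_i$ be the reflection that exchanges $v$ and $e$ and fixes their orthogonal complement. Take $X=\Gamma_i=c_0g$ for any $c_0>0$, and $E=b_0v$ with $b_0>0$. Since the dictionaries are orthogonal, the layered BP coincides with the forward pass for $\beta_i=\xi_i$.

Suppose $\hat\Gamma_{i-1}=c_{i-1}g+b_{i-1}v$ with $c_{i-1}>0$, which holds for $i=1$. Then $D_i^T\hat\Gamma_{i-1}=c_{i-1}g+b_{i-1}e$. Exact recovery of the support forces $|b_{i-1}|\le\beta_i<c_{i-1}$, and so $\hat\Gamma_i=c_{i-1}g-\beta_i\mathbf 1_T$ is positive on $T$. Consequently $\hat\Gamma_i=c_ig+b_iv$, with $c_i>0$ and

$$|b_i|=\beta_i\sqrt{s/5}\ge\sqrt{s/5}\,|b_{i-1}| .$$

The claim follows, because $\|\hat\Gamma_i-\Gamma_i\|_2\ge|b_i|$. ∎

## Appendix E. Near Isometry for Relaxed Covariances (Proof of Lemma 7)

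**The first claim.** The argument imitates drawing two independent sparse vectors and subtracting them. Fix distinct atoms $j\sim k$. For symmetric matrices $P,Q$ indexed by $\{0,j,k\}$, define the $2\times2$ matrix

$$\Psi(P,Q)_{ab}=P_{ab}Q_{00}+P_{00}Q_{ab}-P_{0a}Q_{0b}-P_{0b}Q_{0a},\qquad a,b\in\{j,k\}.$$

The map $\Psi$ is bilinear and symmetric in its arguments. If $P$ and $Q$ are the outer products of the vectors $(p_0,p)$ and $(q_0,q)$ with themselves, then

$$\Psi(P,Q)=(q_0p-p_0q)(q_0p-p_0q)^T .$$

By bilinearity, $\Psi(P,Q)\succeq0$ whenever $P,Q\succeq0$.

Abbreviate $B^S=B^S_{jk}$ and $\bar M=M[0,j,k]=\sum_SB^S$. The rows and columns of $\Psi(B^S,B^{S'})$ outside $S\cup S'$ vanish. Therefore the matrix

$$\Pi=\sum_{S\cup S'=\{j,k\}}\Psi(B^S,B^{S'})\succeq0$$

has the off-diagonal entry $\Pi_{jk}=\Psi(\bar M,\bar M)_{jk}=2C_{jk}$.

For a symmetric matrix $A$ indexed by $\{0,j\}$, let

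$$\psi_j(A)=A_{jj}-2x_jA_{0j}+\Sigma_{jj}A_{00}.$$

This is the inner product of $A$ with the adjugate of $M[0,j]\succeq0$, so $\psi_j$ is nonnegative on positive semidefinite matrices. Put $\pi_{jk}=\psi_j(A_{jk})$. Every term of $\Pi$ has $k\in S$ or $k\in S'$, and hence

$$\Pi_{jj}\le2\,\Psi\big(B^{\{k\}}+B^{\{j,k\}},\bar M\big)_{jj}=2\pi_{jk}.$$

Likewise, $\Pi_{kk}\le2\pi_{kj}$. Writing $v_j$ for the diagonal entries of $V$, we deduce from $\Pi\succeq0$ that

$$|v_jv_kC_{jk}|\le\tfrac12\big(v_j^2\pi_{jk}+v_k^2\pi_{kj}\big). \tag{11}$$

Next, $\psi_j(M[0,j])=2C_{jj}$. Since $A_{jj}\succeq0$ implies $z_j\Sigma_{jj}\ge x_j^2$, we also have $\psi_j(A_{jj})\ge C_{jj}$. Applying $\psi_j$ to the third constraint of Definition 6 yields

$$\sum_{k\sim j,\ k\ne j}\pi_{jk}\le(2s-1)\,C_{jj}. \tag{12}$$

Finally, (11) and (12) give

$$\big|\mathbb E\|DVu\|_2^2-\mathbb E\|Vu\|_2^2\big|\le\mu\sum_j\sum_{k\sim j,\,k\ne j}|v_jv_kC_{jk}|\le(2s-1)\mu\sum_jv_j^2C_{jj}=\delta\,\mathbb E\|Vu\|_2^2 .$$

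**The second claim.** If $W=\mathrm{Id}$ or $r=0$, then $WD=DW$, and the first claim suffices. Otherwise, let $w(p)=e^{-\operatorname{dist}(p,c)/L}$. For each position $t$, let $P_t$ restrict a vector to the positions $t+1,\dots,t+r$, and let $Q_t$ restrict it to $t-r+1,\dots,t$. Then

$$WD-DW=\sum_t\big(w(t+1)-w(t)\big)P_tDQ_t .$$

Indeed, consider an entry of $D$ that links position $q$ to position $q+d$, where $0\le d\le r$. Since $N>2r$, it appears on the right exactly for $t=q,\dots,q+d-1$. Its coefficients telescope to $w(q+d)-w(q)$.

Each position is retained by $r$ of the operators $P_t$, and by $r$ of the operators $Q_t$. If $Q_t$ retains $q$, then $|w(t+1)-w(t)|\le L^{-1}e^{r/L}w(q)$. Moreover, the first claim gives $\mathbb E\|DQ_tu\|_2^2\le2\,\mathbb E\|Q_tu\|_2^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|(WD-DW)u\|_2^2\le2r\sum_t|w(t+1)-w(t)|^2\,\mathbb E\|Q_tu\|_2^2\le\frac{2r^2e^{2r/L}}{L^2}\,\mathbb E\|Wu\|_2^2 .$$

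As $r/L\le\frac14$, the last coefficient is at most $(2r/L)^2$. The first claim also gives $\mathbb E\|DWu\|_2^2\ge(1-\delta)\mathbb E\|Wu\|_2^2$. The triangle inequality for the norm $(\mathbb E\|\cdot\|_2^2)^{1/2}$ completes the proof. ∎

## Appendix F. Stable Recovery of the Moment Pursuit (Proof of Lemma 8)

The second claim of Lemma 7 says that $\operatorname{tr}(HC)\ge0$ on $\mathcal K$. Thus the infimum $J^*$ of (7) is nonnegative.

By (8), $J$ is an affine function plus $\kappa^2\|Wx\|_2^2$. For $\omega,\omega'\in\mathcal K$ and $0<\lambda<1$, the convexity of $\mathcal K$ gives

$$J^*\le\lambda J(\omega)+(1-\lambda)J(\omega')-\lambda(1-\lambda)\kappa^2\|W(x-x')\|_2^2 .$$

Since $W$ is invertible, the choice $\lambda=\frac12$ shows that the $x$ components of all minimizing sequences converge to a common limit $\hat x$. Now let $\omega'$ run through a minimizing sequence, divide by $\lambda$, and let $\lambda\to0$. We obtain

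$$\kappa^2\|W(x-\hat x)\|_2^2\le J(\omega)-J^*\qquad\text{for all }\omega\in\mathcal K .$$

This proves the statement on approximate solutions. The error bound follows by taking $\omega=\omega_\Gamma$, since $J(\omega_\Gamma)=\|W(y-D\Gamma)\|_2^2$ and $J^*\ge0$. ∎

## Appendix G. Stability of the Layered Moment Pursuit (Proof of Theorem 9)

Applying Lemma 8 layer after layer with the global pairs proves the third claim.

Assumption b) makes all the local pairs admissible. It also gives

$$\prod_{j\le i}\kappa_j=\Lambda_i^{-1}\prod_{j\le i}\Big(1-\frac{2r_j}{L\sqrt{1-\delta_j}}\Big)\ge\Lambda_i^{-1}\Big(1-\sum_{j\le i}\frac{2r_j}{L\sqrt{1-\delta_j}}\Big)\ge\frac1{2\Lambda_i}.$$

Let $h^c=x_i^c-\Gamma_i$. Repeated use of Lemma 8 yields

$$\|W_ch^c\|_2\le2\Lambda_i\|W_cE\|_2. \tag{13}$$

Let $w_c(p)$ be the weight at position $p$. For $0<t<1$, the set $I_t=\{p:w_c(p)^2>t\}$ is an interval. In addition,

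$$\int_0^1|I_t|\,dt=\sum_pw_c(p)^2\le1+2\sum_{d\ge1}e^{-2d/L}\le1+L .$$

Therefore

$$\|W_cE\|_2^2=\int_0^1\|E_{I_t}\|_2^2\,dt\le\Big(1+\frac{1+L}{L}\Big)\|E\|_{[L]}^2\le3\|E\|_{[L]}^2. \tag{14}$$

It remains to account for the averaging. Fix an interval $I$, and represent it by consecutive integers. We have $w_{p+t}(p)\ge e^{-1}$ for $|t|\le L$, so Jensen's inequality gives

$$\|(\hat\Gamma_i-\Gamma_i)_I\|_2^2\le\frac{e^2}{2L+1}\sum_{p\in I}\sum_{|t|\le L}w_{p+t}(p)^2\,\|h^{p+t}(p)\|_2^2 .$$

The integer $c=p+t$ takes $|I|+2L$ values, and the terms that share one value sum to at most $\|W_ch^c\|_2^2$. Furthermore, $(|I|+2L)/(2L+1)\le1+|I|/L$. Together with (13) and (14), this shows

$$\|\hat\Gamma_i-\Gamma_i\|_{[L]}\le2\sqrt3\,e\,\Lambda_i\|E\|_{[L]}\le10\,\Lambda_i\|E\|_{[L]} .$$

Finally, $n_{j-1}=r_j+1\le\max(1,4r_j)\le L$ for every $j$. The second claim therefore follows from (4) and $10\sqrt2<15$. ∎

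## Appendix H. A Lower Bound for Every Estimator (Proof of Theorem 10)

Each dictionary must contract the difference of the two representations while keeping both of them sparse. We spend one large, shared coefficient on the second requirement.

Let $t_0=1$ and $t_i=s_i-1$, and set $m=1+2\max_it_i$. Work in $\mathbb R^m$, with basis $e_0,\dots,e_{m-1}$. For $0\le i\le K$, define the orthonormal vectors

$$u_i=\frac1{\sqrt{2t_i}}\sum_{k=1}^{2t_i}e_k,\qquad v_i=\frac1{\sqrt{2t_i}}\Big(\sum_{k=1}^{t_i}e_k-\sum_{k=t_i+1}^{2t_i}e_k\Big).$$

Each of $v_i\pm u_i$ has exactly $t_i$ non-zeros.

For $i\ge1$, let $\Theta_i$ have unit diagonal, the entry $-\mu_i$ between distinct indices in $\{1,\dots,2t_i\}$, and zeros elsewhere. Put

$$\rho_i=\sqrt{1-(2s_i-3)\mu_i},\qquad\sigma_i=\sqrt{1+\mu_i}.$$

The eigenvalues of $\Theta_i$ are $\rho_i^2$, $\sigma_i^2$ and $1$, so it is positive definite. Its square root satisfies $\Theta_i^{1/2}u_i=\rho_iu_i$, $\Theta_i^{1/2}v_i=\sigma_iv_i$ and $\Theta_i^{1/2}e_0=e_0$. Let $O_i$ be an orthogonal matrix that sends $e_0,u_i,v_i$ to $e_0,u_{i-1},v_{i-1}$.

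Set $b_0=1$ and $b_i=b_{i-1}/\rho_i$. Choose $a_0\ge\max_i b_i(\sigma_i-\rho_i)/\mu_i$. Define $a_i>0$ and $\phi_i\in(0,\pi/2)$ recursively by

$$a_i\cos\phi_i=a_{i-1},\qquad a_i\sin\phi_i=b_i(\sigma_i-\rho_i).$$

Then $a_i\ge a_0$, and so $\sin\phi_i\le\mu_i$.

Let $D_i$ be the matrix $O_i\Theta_i^{1/2}$, with column $0$ replaced by $\cos\phi_i\,e_0-\sin\phi_i\,v_{i-1}$. The remaining columns are unit vectors orthogonal to $e_0$, and their inner products with one another are $0$ or $-\mu_i$. Their inner products with the new column are at most $\sin\phi_i$ in magnitude. Hence $D_i$ has unit norm atoms and coherence at most $\mu_i$.

For $0\le i\le K$, define

$$\Gamma_i^\pm=a_ie_0+b_i(v_i\pm u_i).$$

For $i\ge1$ these vectors have $s_i$ non-zeros, and

$$D_i\Gamma_i^\pm=a_i\cos\phi_i\,e_0+(b_i\sigma_i-a_i\sin\phi_i)\,v_{i-1}\pm b_i\rho_i\,u_{i-1}=\Gamma^\pm_{i-1}.$$

Thus $X^\pm=\Gamma_0^\pm$ obey the model. The observation $Y=a_0e_0+v_0$ has $E^\pm=\mp u_0$, of unit norm, while $\|\Gamma_i^+-\Gamma_i^-\|_2=2b_i$. Any $\hat\Gamma_i$ is therefore at distance at least $b_i=\prod_{j\le i}\rho_j^{-1}$ from one of the two representations.

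For general $N$, apply $D_i$ to the channels at every position, pad its filters with zeros to the prescribed length, and place all the vectors above at one position. On vectors supported at one position, each of the three norms is a fixed multiple of $\|\cdot\|_2$. The triangle inequality then gives the same ratio in each norm. ∎
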